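# The Order of Reference Signal Generators for Nash Equilibrium Seeking in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a network of $N$ agents needs in order to generate a Nash equilibrium (NE) when each agent knows only its own cost. The games are strongly monotone and Lipschitz, with scalar actions, an NE in a known box, and gradients with $k$ bounded derivatives. The generators are locally Lipschitz, time-invariant or periodic, and have an asymptotic error at most proportional to any additive perturbation. On every connected graph, the least average number of states per agent lies between $\gamma_f/k-1$ and $\gamma_f/k+5/2$, where $\gamma_f$ is the fractional domination number. For $k>N$, two states per agent suffice, whereas gradient play uses $N$. Oscillation is essential: a generator that has a rest point in every quadratic game needs $N$ states in every closed neighborhood. With one more state per agent, the generator becomes time-invariant. It then yields semi-global NE seeking for uncertain lower-triangular agents under standard output regulation assumptions.

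## I. INTRODUCTION

In distributed NE seeking, the cost of an agent may depend on all $N$ actions, although the agent communicates only with its neighbors. The usual remedy is to let every agent estimate the whole action profile [2], [3]. This takes $N$ states per agent.

Li and Tang [1] bring this scheme to uncertain nonlinear agents with disturbances. Their controller has two parts. The internal models have an order independent of $N$, and in general they oscillate forever. The reference signal generator has order $N$ per agent, and it comes to rest. To leave room for the internal models, their problem requires only that the outputs converge and the controller states stay bounded. This raises a question: *how small can the generator be if it, too, may keep oscillating?*

The known reductions of order use extra structure or extra information. In aggregative games it is enough to track the aggregate [4]. When the costs are sparsely coupled, some estimates can be dropped [5], [6]. Estimates are unnecessary if the agents measure their payoffs [7] or observe all actions [8]. Quantization shortens the messages but keeps the full estimates [9]. On the negative side, one state per agent is insufficient for a class of distributed optimization algorithms [10], and static mechanisms obey lower bounds on the size of their message spaces [11]. To our knowledge, for general dense couplings neither a generator of order independent of $N$ nor matching bounds on the order have been given.

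We make three contributions. They concern the game class of Assumption 1 and the robust generators of Problem 1.

First, we determine the least average order, up to an additive constant, for every connected graph and every smoothness $k$. It is $\gamma_f/k$, which on a ring is $N/(3k)$. For $k>N$, two states per agent suffice on every connected graph, and one does not unless the graph is complete.

Second, we show that generators with rest points need average order at least $\gamma_f$, however smooth the game is. On graphs of bounded degree, the generator of [1] is therefore optimal up to a constant factor among those that settle. For smooth games on such graphs, oscillation saves a factor proportional to $N$.

Third, for the agents of [1] and sufficiently smooth games, we replace the $N$ generator states of each controller by three. The controller remains time-invariant and can have any prescribed finite smoothness.

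These results concern dimension only. The laws are built offline from the entire function $\nabla_iJ_i$, and the constants in the construction grow very quickly with $N$.

Section II states the problem. Section III develops the tools, and Section IV proves the theorems. Section V gives an example, and Section VI concludes.

## II. PRELIMINARY AND FORMULATION

### A. Mathematical Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $\|\delta\|_\infty=\sup_t\|\delta(t)\|$, and $e_j$ for the standard basis vectors. For an integer $\ell\ge1$, a function is of class $\mathrm{Lip}^\ell$ if its derivatives of order $\ell-1$ exist and are locally Lipschitz. The norm $\|g\|_\ell$ is the largest essential supremum of the moduli of the partial derivatives of $g$ of orders $0,\dots,\ell$.

Fix a smooth, 1-Lipschitz function $\sigma:\mathbb R\to[-2,2]$ that is the identity on $[-1,1]$ and has compactly supported derivative. It acts on vectors componentwise.

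Let $\mathcal G$ be an undirected graph on $\mathcal I=\{1,\dots,N\}$, with $N\ge2$. The closed neighborhood $\mathcal N_i$ consists of $i$ and its neighbors. The *fractional domination number* is
$$\gamma_f=\min\Big\{\sum_j\omega_j:\ \omega_j\ge0,\ \sum_{j\in\mathcal N_i}\omega_j\ge1\ \text{for all } i\Big\}.$$
A connected graph satisfies $N/(\deg_{\max}+1)\le\gamma_f\le N/2$. A ring has $\gamma_f=N/3$.

We use the following entropy bound of Kolmogorov and Tikhomirov [12]. Consider the maps from a box $K\subset\mathbb R^D$ to $\mathbb R^n$ that are bounded by $M$ and $M$-Lipschitz. For $0<\epsilon\le1$, a set of such maps that is $\epsilon$-separated in the supremum norm has at most $\exp(C\epsilon^{-D})$ elements, where $C$ depends only on $K$, $n$ and $M$.

### B. Problem Statement

Agent $i$ has a scalar action $y_i$ and a cost $J_i(y)$. Put $F_i=\partial J_i/\partial y_i$ and $F=\mathrm{col}\{F_1,\dots,F_N\}$. Fix constants $0<\underline l<\bar l$ and $B\ge4\bar l$, and an integer $k\ge1$.

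**Assumption 1.** The map $F$ is $\underline l$-strongly monotone and $\bar l$-Lipschitz. Its zero $p^*$, which is the unique NE, lies in $[-1,1]^N$. Each $F_i$ is of class $\mathrm{Lip}^k$, with $\|F_i\|_k\le B$ on $[-3,3]^N$.

**Assumption 2.** The graph $\mathcal G$ is connected.

Let $\mathbb G_k$ be the class of games satisfying Assumption 1. Any known bound on the NE can be normalized to 1 by rescaling. We call the labeled graph and the constants $k,\underline l,\bar l,B$ the *public data*. Assumption 2 is in force throughout.

A *generator* of order $(n_1,\dots,n_N)$ is a system
$$\dot\xi_i=\Xi_i(t,\xi_{\mathcal N_i})+\delta_i(t),\qquad \xi_i\in\mathbb R^{n_i},\quad i\in\mathcal I. \tag{1}$$
The reference $p_i$ is the first component of $\xi_i$, and $\delta$ is a perturbation. Each law $\Xi_i$ is locally Lipschitz in all its arguments and 1-periodic in $t$. Time-invariant laws are included.

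A *design* is a rule that assigns a law $\Xi_i$ to each $F_i$. It may use the public data, but not $F_j$ for $j\neq i$. No continuity of this rule is assumed.

**Problem 1.** Call a design *admissible* if there is a constant $C_0$ with the following property. For every game in $\mathbb G_k$, every $\xi(0)$ and every bounded continuous $\delta$, the solution of (1) exists on $[0,\infty)$ and satisfies

a) $\|\xi(t)\|\le C_0(1+\|\xi(0)\|+\|\delta\|_\infty)$ for all $t\geq0$;

b) $\limsup_{t\to\infty}\|p(t)-p^*\|\le C_0\|\delta\|_\infty$.

Find the least average order $\bar n_k(\mathcal G)=\min\frac1N\sum_in_i$ of an admissible design.

We write $D_i=\sum_{j\in\mathcal N_i}n_j$ for the number of states that agent $i$ can read.

**Remark 1.** With $\delta=0$, condition b) is exact convergence. The linear gain in b) is the robustness that exponential stability normally provides. For example, gradient play with a large consensus gain is admissible, by the quadratic Lyapunov inequality in [1, Lemma 1] and [2]. It has $n_i=N$. Both of our lower bounds use b).

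## III. GENERAL FRAMEWORK

Our generator performs one step of full-information gradient iteration per period, without keeping estimates of the actions. We first expand a gradient into terms that each depend on only $d$ sums over the agents. We then show that a differential equation can process infinitely many such terms in one period. Finally, we move the sums through the graph without extra states.

In this section, $C$ denotes constants that depend only on the public data and on $\ell$ and $d$.

### A. Expansion of a Gradient

We consider integers $\ell\geq 1$ and $1\le d\le N$ such that
$$k>\ell\,(\ell-1+N/d),\qquad\text{or}\qquad d=N\ \text{ and }\ k\ge\ell. \tag{2}$$

**Lemma 1.** Let (2) hold. There are $\rho\in(0,1)$ and maps $\psi_{mj}:\mathbb R\to\mathbb R^d$, for $m\ge1$ and $j\in\mathcal I$, with $\|\psi_{mj}\|_\ell\le C\rho^m$ and the following property. For every $f\in\mathrm{Lip}^k$ with $\|f\|_k\le B$ on $[-3,3]^N$, there are $g_m:\mathbb R^d\to\mathbb R$ with $\|g_m\|_\ell\le C\rho^m$ and
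$$f(\sigma(y))=\sum_{m\ge1}g_m\Big(\sum_{j\in\mathcal I}\psi_{mj}(y_j)\Big),\qquad y\in\mathbb R^N. \tag{3}$$
All these maps are of class $\mathrm{Lip}^\ell$, and the $\psi_{mj}$ do not depend on $f$.

*Proof:* In the second case of (2), one term suffices. Take $\psi_{1j}=\sigma e_j$, and let $g_1$ be $f$ times a cutoff that equals 1 on $[-2,2]^N$ and is supported in $(-3,3)^N$.

In the first case, we expand $f$ on $[-2,2]^N$ in four steps.

*Step 1: Expand $f$ into products.*

Choose a smooth $\phi\ge0$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\phi(x-n)=1$. At level $\nu\ge0$, put
$$h=2^{-\nu},\qquad Z_\nu=\{n\in\mathbb Z:|nh|\le2\},\qquad \phi_{\nu,n}(x)=\phi(x/h-n).$$
The functions $\phi_{\nu,n}$, $n\in Z_\nu$, sum to 1 on $[-2,2]$. For $\mathbf n\in Z_\nu^N$, let $Q_{\nu,\mathbf n}$ be the Taylor polynomial of $f$ of degree $k-1$ at $h\mathbf n$. Then
$$f_\nu(y)=\sum_{\mathbf n}Q_{\nu,\mathbf n}(y)\prod_j\phi_{\nu,\mathbf n_j}(y_j)$$
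converges to $f$ on $[-2,2]^N$. On that cube, for $\nu\geq1$,
$$f_\nu-f_{\nu-1}=\sum_{\mathbf n,\mathbf n'}(Q_{\nu,\mathbf n}-Q_{\nu-1,\mathbf n'})\prod_j\phi_{\nu,\mathbf n_j}(y_j)\,\phi_{\nu-1,\mathbf n'_j}(y_j).$$

A nonzero term has $\mathbf n'_j=\lfloor\mathbf n_j/2\rfloor+o_j$ with $o_j\in\{-1,0,1\}$. Both of its polynomials are then within $Ch^k$ of $f$ on $h\mathbf n+[-h,h]^N$. Hence their difference has coefficients of modulus at most $Ch^k$ in the basis $(y/h-\mathbf n)^\mu$, $|\mu|<k$.

Group the terms by $\mu$, by $o$, and by the residue of $\mathbf n$ modulo 4. Group the terms of $f_0$ in the same way. Each level is then a sum of at most $C$ functions
$$U(y)=\sum_{\mathbf n\in P_1\times\dots\times P_N}c_{\mathbf n}\prod_j\chi_{j,\mathbf n_j}(y_j),\qquad |c_{\mathbf n}|\le Ch^k.$$
Here $P_j$ is a residue class modulo 4 in $Z_\nu$. Each $\chi_{j,n}$ is smooth, independent of $f$, and supported in $I_n=[nh-h,nh+h]$. It satisfies $|\chi_{j,n}|\le1$ and $\|\chi_{j,n}\|_\ell\le Ch^{-\ell}$.

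*Step 2: Encode $\mathbf n$ by $d$ sums.*

Put $L=\lceil(N-d)(\nu+3)/d\rceil$ and $\tau=2^{-L}h$. Then $h^{N/d}/C\le\tau\le h$.

For $j\le d$, set $A_j(n)=nh\,e_j$. For $j>d$, write $n+2^{\nu+1}$ with $\nu+3$ binary digits. There are $(N-d)(\nu+3)\le dL$ digit positions in total. Assign them to distinct pairs $(b,s)$ with $1\le b\le d$ and $0\le s<L$. Let $A_j(n)$ be the sum of $2^s\tau e_b$ over the positions of agent $j$ at which the digit is 1.

Set $A(\mathbf n)=\sum_jA_j(\mathbf n_j)$. Component $b$ of $A(\mathbf n)/\tau$ equals $2^L\mathbf n_b$ plus an integer in $[0,2^L)$ that displays the digits assigned to $b$. So $A$ maps $Z_\nu^N$ injectively into $\tau\mathbb Z^d$.

For consecutive $n\in P_j$, the values $A_j(n)$ differ by at most $Ch$, and the intervals $I_n$ are $2h$ apart. Hence there is a smooth $S_j:\mathbb R\to\mathbb R^d$ with
$$S_j=A_j(n)\ \text{on } I_n\ \text{for } n\in P_j,\qquad \|S_j\|_\ell\le Ch^{1-\ell}.$$

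*Step 3: Recover the products.*

Choose a smooth $\Theta$, supported in $(-\frac12,\frac12)^d$, that equals $(4Nx_1)^N/N!$ on $[-\frac14,\frac14]^d$. Define
$$G(x)=\sum_{\mathbf n}c_{\mathbf n}\Theta\Big(\frac{x-A(\mathbf n)}{\tau}\Big),\qquad \bar\chi_j=\sum_{n\in P_j}\chi_{j,n}.$$
The terms of $G$ have disjoint supports, so $\|G\|_\ell\le Ch^k\tau^{-\ell}$. We claim that
$$U(y)=\sum_{E\subset\mathcal I}(-1)^{N-|E|}\,G\Big(\sum_{j\in\mathcal I}S_j(y_j)+\frac{\tau e_1}{4N}\sum_{j\in E}\bar\chi_j(y_j)\Big). \tag{4}$$

Suppose that $\bar\chi_j(y_j)=0$ for some $j$. Then $U(y)=0$, because the $\chi_{j,n}$, $n\in P_j$, have disjoint supports. On the right, the terms for $E$ and $E\cup\{j\}$ cancel in pairs.

Otherwise, each $y_j$ lies in exactly one $I_{\mathbf n_j}$ with $\mathbf n_j\in P_j$, and $\sum_jS_j(y_j)=A(\mathbf n)$. By the polarization identity, the right side of (4) equals
$$\frac{c_{\mathbf n}}{N!}\sum_E(-1)^{N-|E|}\Big(\sum_{j\in E}\bar\chi_j(y_j)\Big)^N=c_{\mathbf n}\prod_j\bar\chi_j(y_j)=U(y).$$

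*Step 4: Balance the norms.*

Put $\varsigma=\big(k-\ell(\ell-1+N/d)\big)/(\ell+1)>0$. In each term of (4), the inner function of $y_j$ has norm at most $Ch^{1-\ell}$. Multiply the inner functions by $h^{\ell-1+\varsigma}$, and divide the argument of $G$ by the same factor. The inner functions now have norm at most $Ch^\varsigma$. The outer function has norm at most
$$Ch^k(\tau h^{\ell-1+\varsigma})^{-\ell}\le Ch^\varsigma.$$

Each level contributes at most $C_1$ terms, for a constant $C_1$. List the terms level by level, and set $\rho=2^{-\varsigma/C_1}$. The $m$-th term has $m\le C_1(\nu+1)$, so $h^\varsigma\le C\rho^m$. Composing the inner functions with $\sigma$ gives (3). ∎

**Remark 2.** Formula (3) is a series variant of Kolmogorov's superposition theorem [13], which was applied to computation in sensor networks in [14]. Encoding grid cells by digits is a familiar device in that subject and in neural network approximation [15], [16]. We need this variant because its terms decay geometrically in a strong norm and its inner functions can be public.

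### B. Programs and Their Flows

We call the components of $\xi_i$ other than $p_i$ the *registers* of agent $i$. An *instruction* of agent $i$ is an assignment $\zeta\leftarrow\zeta+\varphi$. Here $\zeta$ is a component of $\xi_i$, and $\varphi$ is a $\mathrm{Lip}^\ell$ function of the components of $\xi_{\mathcal N_i}$ other than $\zeta$.

The *size* of an instruction is the maximum of $|\varphi(0)|$ and the essential suprema of the moduli of the derivatives of $\varphi$ of orders $1,\dots,\ell$. A *program* is a finite or infinite sequence of instructions whose $n$-th member has size at most $M\rho_1^n$, for some $M$ and some $\rho_1<1$.

Fix a smooth $\beta\ge0$, supported in $(0,1)$, with integral 1.

**Lemma 2.** Every program is executed by a $\mathrm{Lip}^\ell$ vector field $\Xi$ that vanishes for $t\notin(0,1)$. That is, the time-one map of $\Xi$ is the limit of the compositions of the first $n$ instructions. The component $\Xi_i$ depends only on $t$ and $\xi_{\mathcal N_i}$, and it is determined by the instructions of agent $i$ and their positions in the sequence. Moreover,
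$$\|\Xi(t,\xi)-\Xi(t,\xi')\|\le M'\|\xi-\xi'\|,\qquad \|\Xi\|+\|\partial_t\Xi\|\le M'(1+\|\xi\|), \tag{5}$$
where $M'$ depends only on $M$, $\rho_1$ and the dimension.

*Proof:* Let $\beta_n$ be $\beta$ rescaled to the interval $[1-\frac1n,1-\frac1{n+1}]$, with integral 1. During this interval, set $\dot\zeta=\beta_n(t)\varphi$ for the $n$-th instruction, and freeze all other components. Since $\varphi$ does not depend on $\zeta$, the instruction is executed exactly.

We have $\|\beta_n\|_\ell=O(n^{2\ell+2})$. The sum of these vector fields therefore converges in $\|\cdot\|_\ell$ on bounded sets, and it satisfies (5). Its solutions are continuous at $t=1$, which identifies the time-one map. ∎

### C. Transmission Through Occupied Registers

The next lemma uses the commutator device of Ben-Or and Cleve [17]. A register can relay a value and afterwards hold exactly what it held before.

**Lemma 3.** Suppose every agent has a register. Let $\zeta$ be any register in the network, let $j\in\mathcal I$, and let $\|\varphi\|_\ell\le M\epsilon^N$, where $M\ge1\geq\epsilon>0$. There is a sequence of at most $3\cdot2^N$ instructions, each of size at most $M\epsilon$, whose only net effect is $\zeta\leftarrow\zeta+\varphi(p_j)$. This holds for all initial register values.

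*Proof:* Take a shortest path from $j$ to the owner of $\zeta$. Its length $s$ is less than $N$. Choose registers $\zeta_0,\dots,\zeta_s=\zeta$, one at each vertex of the path.

Let $\mathsf P_0(\varphi)$ be the instruction $\zeta_0\leftarrow\zeta_0+\varphi(p_j)$. Let $\mathsf P_{b+1}(\varphi)$ be the sequence
$$\zeta_{b+1}\leftarrow\zeta_{b+1}-\epsilon\zeta_b;\qquad \mathsf P_b(\varphi);\qquad \zeta_{b+1}\leftarrow\zeta_{b+1}+\epsilon\zeta_b;\qquad \mathsf P_b(-\varphi).$$
By induction, $\mathsf P_b(\varphi)$ has $3\cdot2^b-2$ instructions, adds $\epsilon^b\varphi(p_j)$ to $\zeta_b$, and changes nothing else. The sequence $\mathsf P_s(\epsilon^{-s}\varphi)$ has the required properties. ∎

## IV. MAIN RESULTS

We begin with the construction.

**Theorem 1.** Let (2) hold, and suppose that
$$n_i\ge2,\qquad \sum_{j\in\mathcal N_i}(n_j-1)\ge d+1\qquad\text{for all } i. \tag{6}$$
Then $\mathbb G_k$ has an admissible design of order $(n_1,\dots,n_N)$ whose laws are $\mathrm{Lip}^\ell$ and satisfy (5). In each game, the unperturbed generator has a periodic solution $\xi^\circ$ on which $p\equiv p^*$. Every solution of (1) satisfies, for $t\geq t_0$,
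$$\|\xi(t)-\xi^\circ(t)\|\le Ce^{-\lambda(t-t_0)}\|\xi(t_0)-\xi^\circ(t_0)\|+C\int_{t_0}^te^{-\lambda(t-t')}\|\delta(t')\|\,dt'. \tag{7}$$
The constants $C$, $\lambda>0$ and $M'$ do not depend on the game.

*Proof:* Put $\alpha=\underline l/\bar l^2$ and $T(p)=\sigma(p)-\alpha F(\sigma(p))$. By Assumption 1, $T$ fixes $p^*$ and is a contraction with factor $\kappa=(1-\underline l^2/\bar l^2)^{1/2}$.

*Step 1: Define one period.*

Let $\mathbf s$ collect all registers. Choose a register $q_i$ of each agent $i$. By (6), there is a vector $\mathbf r_i$ of $d$ further registers held in $\mathcal N_i$. The vectors $\mathbf r_i$ may overlap, and $\mathbf r_i$ may contain $q_j$ for $j\neq i$.

Let $g_{im}$ be the outer functions given by Lemma 1 for $f=F_i$. Let $\theta\in(0,1)$ be a constant to be chosen. A period consists of $N+2$ stages.

In stage 0, run $\dot{\mathbf s}=2(\ln\theta)\beta(t)\mathbf s$ with $p$ frozen. This multiplies every register by $\theta^2$.

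In stage $i\in\{1,\dots,N\}$, first execute $q_i\leftarrow q_i+\theta(\sigma(p_i)-p_i)$. Then, for $m=1,2,\dots$, execute the following block:

1. Add $\psi_{mj}(p_j)$ to $\mathbf r_i$, for each $j\in\mathcal I$.
2. Execute $q_i\leftarrow q_i-\theta\alpha\,g_{im}(\mathbf r_i)$.
3. Subtract $\psi_{mj}(p_j)$ from $\mathbf r_i$, for each $j\in\mathcal I$.

Items 1 and 3 are carried out componentwise by Lemma 3, with $\epsilon=\rho^{m/N}$. Each block has a bounded number of instructions, of size $O(\rho^{m/N})$. So the stage is a program.

In stage $N+1$, execute $p_i\leftarrow p_i+q_i/\theta$ for each $i$.

Realize stages $1,\dots,N+1$ by Lemma 2. Compress each stage to duration $1/(N+2)$, concatenate the stages, and extend periodically. The resulting laws are $\mathrm{Lip}^\ell$ and satisfy (5). The timetable and the maps $\psi_{mj}$ are public, and $g_{im}$ appears only in the law of agent $i$. We have therefore defined a design.

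*Step 2: Estimate the period map.*

Let $(p,\mathbf s)$ be the state at the start of a period, and put $V=\|p-p^*\|+\|\mathbf s\|$. Let $\mathbf s^i$ be the register vector after stage $i$, so that $\mathbf s^0=\theta^2\mathbf s$.

By (3), the only net effect of stage $i$ is
$$q_i\leftarrow q_i+\theta\big(T_i(p)-p_i+\Delta_i\big),\qquad |\Delta_i|\le\Lambda\|\mathbf s^{i-1}\|.$$
The error $\Delta_i$ comes from the initial content of $\mathbf r_i$, which shifts the argument of each $g_{im}$. The constant $\Lambda$ bounds $\alpha$ times the sum of the Lipschitz constants of the $g_{im}$. It depends neither on $\theta$ nor on the game.

If $\theta\Lambda\le1$, then $\|\mathbf s^i\|\le2\|\mathbf s^{i-1}\|+2\theta\|p-p^*\|$. Hence
$$\|\mathbf s^i\|\le2^{N+1}\theta V,\qquad 0\le i\le N.$$
After the last stage, $p_i^+=T_i(p)+\Delta_i+\theta q_i$, where $q_i$ is the value at the start of the period. It follows that
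$$V^+\le(\kappa+\Lambda_1\theta)V,\qquad \Lambda_1=1+2^{N+1}(1+N\Lambda).$$
Take $\theta=(1-\kappa)/(2\Lambda_1)$. Then $\theta\Lambda\le1$ and $V^+\le\frac{1+\kappa}2V$.

*Step 3: Conclude.*

By Step 2, $(p^*,0)$ is a fixed point of the period map. Let $\xi^\circ$ be the corresponding periodic solution. The vector $p$ can move only in the last stage, and there all $q_i$ vanish along $\xi^\circ$. Thus $p\equiv p^*$ on $\xi^\circ$.

By (5) and Gronwall's inequality, the flow over a time interval of length at most 1 is uniformly Lipschitz. Over such an interval, a perturbation changes the solution by at most $C\int\|\delta\|$. Since $V$ is a norm of $\xi-\xi^\circ(0)$, iterating Step 2 gives (7). Finally, (5) bounds $\xi^\circ$ uniformly over the games, so (7) implies a) and b). ∎

The next theorem shows that the dependence on $k$ cannot be improved when $\ell=1$. It adapts the entropy approach to Vitushkin's theorem on superpositions [12], [18].

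**Theorem 2.** Every admissible design for $\mathbb G_k$ satisfies $D_i\ge(N-1)/k-1$ for all $i$.

*Proof:* Fix $i$, and put $c=(\underline l+\bar l)/2$. Let $\mathcal B$ be the closed ball of radius $\varepsilon$ about 0 in the Banach space of $C^k$ functions on $\mathbb R^{N-1}$ with finite norm $\|\cdot\|_k$. For $f\in\mathcal B$ and $a=(a_j)_{j\ne i}\in[-1,1]^{N-1}$, define the game $(f,a)$ by
$$F_i=c\,(y_i-f(y_{-i})),\qquad F_j=c\,(y_j-a_j),\quad j\ne i.$$
For small $\varepsilon$, all these games belong to $\mathbb G_k$, and $p_i^*=f(a)$. The law $\Xi_i^f$ of agent $i$ does not depend on $a$. The other laws do not depend on $f$.

Let $K=[0,1]\times[-C_0,C_0]^{D_i}$, and let $f,g\in\mathcal B$. Consider the unperturbed solution in game $(g,a)$ with $\xi(0)=0$. It satisfies $\|\xi\|\le C_0$ and $p_i\to g(a)$. It also solves (1) in game $(f,a)$, with $\delta_i=\Xi_i^g-\Xi_i^f$ evaluated along the solution and $\delta_j=0$ for $j\neq i$. Condition b) therefore gives
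$$\sup_{a\in[-1,1]^{N-1}}|f(a)-g(a)|\le C_0\sup_K\|\Xi_i^f-\Xi_i^g\|. \tag{8}$$

For integers $M$, let $\mathcal B_M$ consist of those $f\in\mathcal B$ for which $\Xi_i^f$ is bounded by $M$ and $M$-Lipschitz on $K$. These sets cover $\mathcal B$. By Baire's theorem, the closure of some $\mathcal B_M$ contains a ball, with center $f_0$ say.

For small $h$, place at least $h^{-(N-1)}$ disjoint rescaled copies of a fixed bump, with centers in $[-1,1]^{N-1}$, width $h$ and height $c_1h^k$. If $c_1>0$ is small, independently of $h$, then $f_0$ plus any subset of these bumps lies in the ball. Approximate each such function within $c_1h^k/4$ by an element of $\mathcal B_M$.

By (8), we obtain at least $2^{h^{-(N-1)}}$ laws that are $c_1h^k/(2C_0)$-separated on $K$. The entropy bound of Section II-A gives
$$h^{-(N-1)}\le Ch^{-k(D_i+1)},$$
with $C$ independent of $h$. Letting $h\to0$ proves the theorem. ∎

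A *rest point* is a state $\xi^*$ with $\Xi(t,\xi^*)=0$ for all $t$. The limit of any convergent unperturbed solution is a rest point. Call a design *stationary* if it has a rest point in every quadratic game of $\mathbb G_k$, meaning every game with affine $F$. Gradient play is stationary.

**Theorem 3.** For every $k$, a stationary admissible design satisfies $D_i\ge N$ for all $i$. Its average order is therefore at least $\gamma_f$.

*Proof:* We combine the exchange argument of message-space theory [11] with a volume estimate.

*Step 1: Compare games whose rest points look alike to agent $i$.*

Let $\mathcal U=[-\frac12,\frac12]^N\times[-\varepsilon,\varepsilon]^{N-1}$ and $c=(\underline l+\bar l)/2$. For $(a,b)\in\mathcal U$, define
$$F_i=c\big(y_i-a_i-b^\top(y_{-i}-a_{-i})\big),\qquad F_j=c\,(y_j-a_j),\quad j\ne i.$$
The NE of this game is $a$. We also use the mixed game in which agent $i$ has parameters $(a',b')\in\mathcal U$ and the others keep $a$. Its NE has $i$-th component $a_i'+b'^\top(a_{-i}-a'_{-i})$. For small $\varepsilon$, all these games belong to $\mathbb G_k$.

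Choose a rest point $\xi^*(a,b)$ for each unmixed game. By b), its $p$-part is $a$. Let $\mathcal U_M$ be the set of parameters for which $\|\xi^*\|\le M$ and the law of agent $i$ is $M$-Lipschitz on $[0,1]\times[-M,M]^{D_i}$. Fix an integer $M$ for which $\mathcal U_M$ has positive outer Lebesgue measure.

Partition $[-M,M]^{D_i}$ into $O(h^{-D_i})$ cells of diameter at most $h$. Let $E\subset\mathcal U_M$ be the set of parameters for which $\xi^*_{\mathcal N_i}$ lies in a given cell.

Take $(a,b),(a',b')\in E$. Since $p_i$ is a component of $\xi_{\mathcal N_i}$, we have $|a_i-a_i'|\le h$. At the point $\xi^*(a,b)$, all laws of the mixed game vanish except possibly that of agent $i$, which has norm at most $Mh$. So this point is a constant solution of (1) in the mixed game, with $\|\delta\|_\infty\le Mh$. Condition b) yields
$$|b'^\top(a_{-i}-a'_{-i})|\le C_2h,\qquad C_2=1+C_0M. \tag{9}$$

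*Step 2: Bound the measure of $E$.*

Suppose $E$ is nonempty, and fix $(a^0,b^0)\in E$. Let $\mathcal A$ be the closure of $\{a_{-i}-a^0_{-i}:(a,b)\in E\}$. Applying (9) twice gives
$$|b^\top x|\le2C_2h\qquad\text{for all } x\in\mathcal A\text{ and }(a,b)\in E.$$

Choose $x^1,\dots,x^{N-1}\in\mathcal A$ that maximize $\mathcal V=|\det(x^1,\dots,x^{N-1})|$. If $\mathcal V=0$, then $\mathcal A$ lies in a hyperplane and $E$ is a null set.

Otherwise, Cramer's rule places $\mathcal A$ in $\{\sum_st_sx^s:|t_s|\le1\}$, which has volume $2^{N-1}\mathcal V$. The inequalities $|b^\top x^s|\le2C_2h$ confine $b$ to a set of volume $(4C_2h)^{N-1}/\mathcal V$. Also, $a_i$ lies in an interval of length $h$. Hence $E$ has outer measure at most $(8C_2)^{N-1}h^N$.

Summing over the cells shows that $\mathcal U_M$ has outer measure $O(h^{N-D_i})$. This forces $D_i\ge N$. The weights $n_j/N$ are then feasible in the definition of $\gamma_f$, which proves the last claim. ∎

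Together, these results answer Problem 1 up to an additive constant.

**Theorem 4.** For every connected graph and every $k\ge1$,
$$\frac{\gamma_f}{k}-1\ \le\ \bar n_k(\mathcal G)\ \le\ \frac{\gamma_f}{k}+\frac52.$$
If $k>N$, there is an admissible design of order $(2,\dots,2)$. Its laws can be taken in $\mathrm{Lip}^\ell$ if $k>\ell(\ell-1+N)$. If $\mathcal G$ is not complete, there is no admissible design of order $(1,\dots,1)$, for any $k$.

*Proof:* Theorem 2 and the definition of $\gamma_f$ give $\sum_jn_j\ge\gamma_f\big((N-1)/k-1\big)$. Dividing by $N$ and using $\gamma_f\le N/2$ gives the lower bound.

For the upper bound, take $\ell=1$ and $d=\min\{N,\lfloor N/k\rfloor+1\}$. Then (2) holds. Let $\omega$ attain $\gamma_f$, and set
$$n_j=2+\lfloor\omega_j(N/k+1)\rfloor.$$
The integer $\sum_{j\in\mathcal N_i}(n_j-1)$ exceeds $N/k+1$, so (6) holds. The average order is at most $2+\gamma_f/k+\gamma_f/N$.

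Order $(2,\dots,2)$ satisfies (6) with $d=1$, so Theorem 1 gives the two claims about it. Finally, for order $(1,\dots,1)$ the whole state is $p$, which converges. Such a design is stationary, and Theorem 3 gives $|\mathcal N_i|=N$ for all $i$. ∎

We now return to the agents of [1]. They have the form
$$\dot z_i=f_{0i}(z_i,x_{1i},v,w),\qquad \dot x_{si}=f_{si}(z_i,x_{1i},\dots,x_{si},v,w)+x_{(s+1)i},\quad 1\le s\le r, \tag{10}$$
with input $u_i=x_{(r+1)i}$, output $y_i=x_{1i}$, and disturbance $\dot v=Sv$. The functions are smooth, and $(v(0),w)$ ranges over a known compact set.

We impose the regulation assumptions of [1, Assumptions 3–6] at every possible value $a$ of $p_i^*$.

**Assumption 3.** The eigenvalues of $S$ are semisimple with zero real parts, so $(v(t),w)$ stays in a compact set $\mathbb M$. For each $i$, the following hold.

1. A smooth function $\mathbf z_i(a,v,w)$ solves $(\partial\mathbf z_i/\partial v)Sv=f_{0i}(\mathbf z_i,a,v,w)$.
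2. Put $\mathbf x_{1i}=a$ and $\mathbf x_{(s+1)i}=(\partial\mathbf x_{si}/\partial v)Sv-f_{si}(\mathbf z_i,\mathbf x_{1i},\dots,\mathbf x_{si},v,w)$ for $1\le s\le r$. These functions are polynomials in $v$ of bounded degree.
3. There are a proper, positive definite $C^2$ function $V_i$ and a constant $\alpha_0>0$ such that, for all $\bar z$, $|a|\le1$ and $(v,w)\in\mathbb M$,
$$\nabla V_i(\bar z)^\top\big[f_{0i}(\bar z+\mathbf z_i,a,v,w)-f_{0i}(\mathbf z_i,a,v,w)\big]\le-\alpha_0\|\bar z\|^2.$$

Let $m_i$ be the total order of the $r$ linear internal models of agent $i$ in [1, Sec. III-B]. It depends only on that agent's plant and on $S$. From [1] we need only the case of a constant reference.

**Lemma 4 ([1]).** Let Assumption 3 hold, and let $R>0$. Agent $i$ has a linear regulator with state $\eta_i\in\mathbb R^{m_i}$, inputs $x_{1i},\dots,x_{ri}$ and $a$, and output $u_i$, with the following properties. There are error coordinates
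$$X_i=\Pi_i\,\mathrm{col}\{z_i,x_{1i},\dots,x_{ri},\eta_i\}-\pi_i(a,v,w),$$
where $\Pi_i$ is a constant invertible matrix, $\pi_i$ is smooth, and $y_i-a$ is a component of $X_i$. There are also constants $c_i,\alpha_i>0$ and a $C^1$ function $W_i(X_i)\ge0$ on an open set, with $\{W_i\le c_i+1\}$ compact. For every constant $|a|\le1$ and all $(v,w)\in\mathbb M$:

- all plant and regulator states with components in $[-R,R]$ satisfy $W_i\le c_i$;
- $\dot W_i\le-\alpha_i\|X_i\|^2$ on $\{W_i\le c_i+1\}$.

The function $W_i$ is the last Lyapunov function in the proof of [1, Theorem 1], applied to one agent with the generator error set to zero. That argument is semi-global backstepping in the manner of [19]. It uses only compactness of the parameter range, so $a$ may be appended to $w$.

**Theorem 5.** Let Assumption 3, (2) and (6) hold, and let $R>0$. There are time-invariant distributed $\mathrm{Lip}^\ell$ controllers of orders $m_i+n_i+1$ with the following property. For every game in $\mathbb G_k$, every allowed $(v(0),w)$, and every closed-loop initial state with components in $[-R,R]$, the trajectory is bounded and $y(t)\to p^*$. The controller of agent $i$ depends on the game only through $F_i$.

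In particular, order $m_i+3$ suffices if $k>\ell(\ell-1+N)$.

*Proof:* Constants may now depend on $R$ and on the plants, but not on the game.

*Step 1: Replace time by local phases.*

Take the laws of Theorem 1 and add Kuramoto oscillators [20]:
$$\dot\vartheta_i=2\pi+\sum_{j\in\mathcal N_i}\sin(\vartheta_j-\vartheta_i),\qquad \dot\xi_i=\Xi_i\Big(\frac{\vartheta_i}{2\pi},\xi_{\mathcal N_i}\Big). \tag{11}$$
Suppose that $|\vartheta_i(0)|\le\pi/4$ and that $\xi(0)$ lies in a fixed bounded set.

The spread $\max_i\vartheta_i-\min_i\vartheta_i$ does not increase, so it stays at most $\pi/2$. The mean phase is $\bar\vartheta(t)=\bar\vartheta(0)+2\pi t$. We have $x\sin x\ge2x^2/\pi$ for $|x|\le\pi/2$, and $\mathcal G$ is connected. Differentiating $\sum_i(\vartheta_i-\bar\vartheta)^2$ therefore shows that this sum decays exponentially.

By (5), $\xi$ solves (1), shifted in time by $t_0=\bar\vartheta(0)/2\pi$, with
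$$\|\delta(t)\|\le Ce^{-\lambda_1t}(1+\|\xi(t)\|)$$
for some $\lambda_1>0$. Estimate (7) and Gronwall's inequality bound $\xi$ uniformly. A second use of (7) gives $\|p(t)-p^*\|\le Ce^{-\lambda_2t}$ for some $\lambda_2>0$.

*Step 2: Pass to Euclidean coordinates.*

Replace $(q_i,\vartheta_i)$ by
$$\hat q_i=\exp(q_i+\sqrt{-1}\,\vartheta_i)-2R\in\mathbb C\cong\mathbb R^2.$$
If $\hat q_i(0)\in[-R,R]^2$, then we may take $|\vartheta_i(0)|\le\pi/4$, and $q_i(0)$ lies in a fixed bounded interval. So Step 1 applies.

The right side of (11) is $2\pi$-periodic in each phase. It therefore defines a $\mathrm{Lip}^\ell$ vector field wherever all $\hat q_j\ne-2R$. By Step 1, the trajectories stay uniformly away from these points. Multiply the law of agent $i$ by smooth cutoffs in $\hat q_j$, $j\in\mathcal N_i$, that vanish near $-2R$ and equal 1 along the trajectories. This gives a globally defined, time-invariant law of order $n_i+1$.

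*Step 3: Attach the regulators.*

Multiply all these laws by a common gain $\gamma_1$. This only rescales time, so
$$\int_0^\infty\|p(t)-p^*\|\,dt\le C/\gamma_1.$$

Feed $p_i(t)$ to the regulator of Lemma 4 in place of $a$, and define $X_i$ with $a=p_i^*$. Since the regulator is linear, $\dot X_i$ changes by a constant vector times $p_i-p_i^*$. On $\{W_i\le c_i+1\}$ we thus have
$$\dot W_i\le-\alpha_i\|X_i\|^2+C'|p_i-p_i^*|,$$
with $C'$ independent of $\gamma_1$.

Choose $\gamma_1>CC'$. Then $W_i<c_i+1$ for all time, so $X_i$ and $\dot X_i$ are bounded and $X_i$ is square integrable. Barbalat's lemma gives $X_i\to0$. Hence $y_i\to p_i^*$, and all states are bounded. ∎

**Remark 3.** The controller of [1] has order $m_i+N$ and needs only Lipschitz gradients. Theorem 5 exchanges generator states for derivatives of the cost. Theorem 2 shows that, for admissible generators, this smoothness cannot be dispensed with.

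## V. EXAMPLE

Consider a ring of $N=300$ agents, so that $\gamma_f=100$. Gradient play uses 300 states per agent. By Theorem 3, every stationary admissible design uses at least 100 on average. For periodic designs, Theorems 1, 2 and 4 give the following values.

| Smoothness $k$ | Necessary average order | Sufficient order per agent |
|---|---|---|
| $1$ | more than $99$ | $102$ |
| $2$ | more than $49$ | $52$ |
| $10$ | more than $9$ | $12$ |
| $\ge151$ | more than $1$ | $2$ |

For quadratic games the construction is finite and explicit. Let $F_i=\sum_jH_{ij}y_j-b_i$. Then (3) holds with $d=1$ and $N$ terms:
$$\psi_{mm}=\sigma,\qquad \psi_{mj}=0\ \ (j\ne m),\qquad g_{im}(x)=H_{im}x-b_i/N.$$

Each agent keeps only $(p_i,q_i)$, and agent 1 uses $\mathbf r_1=q_2$. To process the term $m=3$, agents 2 and 3 execute
$$q_2\leftarrow q_2-q_3;\quad q_3\leftarrow q_3+\sigma(p_3);\quad q_2\leftarrow q_2+q_3;\quad q_3\leftarrow q_3-\sigma(p_3).$$
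Agent 1 then executes $q_1\leftarrow q_1-\theta\alpha(H_{13}q_2-b_1/N)$. The first four instructions are repeated with $-\sigma$ in place of $\sigma$, which restores $q_2$. In steady state, the values $p_m^*$ keep passing through the registers one at a time, while every reference stays constant.

## VI. CONCLUSION

For strongly monotone games whose gradients have $k$ bounded derivatives, the least average order of a robust, locally Lipschitz, periodic generator is $\gamma_f/k$, up to an additive constant. Generators with rest points need at least $\gamma_f$, even for quadratic games. For sufficiently smooth games, two states per agent suffice with a common clock. Three suffice semi-globally without one, and they can drive the internal-model regulators of [1].

We have not determined the sharp order for laws smoother than Lipschitz, nor whether two states per agent can suffice without a clock.

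## REFERENCES

[1] W. Li and Y. Tang, "Dynamic Nash equilibrium seeking for a class of nonlinear uncertain multi-agent systems," arXiv:2511.01002, 2025.

[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] J. Koshal, A. Nedić, and U. V. Shanbhag, "Distributed algorithms for aggregative games on graphs," *Oper. Res.*, vol. 64, 2016.

[5] F. Salehisadaghiani and L. Pavel, "Distributed Nash equilibrium seeking in networked graphical games," *Automatica*, vol. 87, 2018.

[6] M. Bianchi and S. Grammatico, "The END: Estimation Network Design for games under partial-decision information," arXiv:2208.11377.

[7] P. Frihauf, M. Krstic, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, 2012.

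[8] L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu, "Nash equilibrium seeking without agent communications," arXiv:2612.18109, 2026.

[9] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709.

[11] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, vol. 8, 1974.

[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[13] A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Dokl. Akad. Nauk SSSR*, vol. 114, 1957.

[14] M. Goldenbaum, H. Boche, and S. Stańczak, "Nomographic functions: Efficient computation in clustered Gaussian sensor networks," arXiv:1310.7123.

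[15] J. Schmidt-Hieber, "The Kolmogorov–Arnold representation theorem revisited," arXiv:2007.15884.

[16] D. Yarotsky and A. Zhevnerchuk, "The phase diagram of approximation rates for deep neural networks," in *Proc. NeurIPS*, 2020.

[17] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM J. Comput.*, vol. 21, 1992.

[18] A. G. Vitushkin, "On Hilbert's thirteenth problem," *Dokl. Akad. Nauk SSSR*, 1954.

[19] A. Teel and L. Praly, "Tools for semiglobal stabilization by partial state and output feedback," *SIAM J. Control Optim.*, vol. 33, 1995.

[20] F. Dörfler and F. Bullo, "Synchronization in complex networks of phase oscillators: A survey," *Automatica*, vol. 50, 2014.
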